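\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtcolorbox{result}{boxrule=0pt,arc=0pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\wt}{\widetilde}
\newcommand{\wb}{\overline}
\newcommand{\Opt}{\texttt{OptCMDP}}

\title{The Price of Forbidding Cancellation in Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efroni, Mannor and Pirotta bounded two kinds of regret in constrained Markov decision processes (CMDPs): a signed regret, and a stronger one in which errors cannot cancel. All their bounds contain a factor $\sqrt{\N}$, where $\N\le S$ is the largest number of successors of a state-action pair. Without constraints this factor is known to be removable. We show that it is unavoidable for the stronger regret once a Markov policy has to serve two initial states. With one constraint and known costs, every algorithm has cancellation-free regret or violation $\Omega(\sqrt{\N SAH^3K/\ln\N})$ for large $K$. We match this up to logarithms by improving the analysis of their algorithm \Opt{} by a factor $\sqrt H$. On the same instances, a dual algorithm has signed regret and violation $\wt O(\sqrt{SAH^3K})$, so the two kinds of regret have different minimax rates. They also differ computationally: unless $\mathrm{NP}=\mathrm{RP}$, only the signed one can be controlled in polynomial time. For a single initial state, we show that no choice of confidence sets takes \Opt{} below $\sqrt{\N SAH^3K}$.
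\end{abstract}

{\small\tableofcontents}

\section{Introduction}

An agent that learns in a CMDP will sometimes violate the constraints, and there is more than one way to count the violations. \citet{emp} distinguished the signed regret $\Reg$, in which cautious episodes compensate for unsafe ones, from the cancellation-free regret $\Reg_+$, in which they do not. For $S$ states, $A$ actions and $K$ episodes of length $H$, their algorithm \Opt{} keeps $\Reg_+$ of order $\sqrt{\N SAH^4K}$ for the objective and for every constraint.\footnote{Their printed leading term is $\sqrt{S\N H^4K}$. A factor $\sqrt A$ is dropped in the last step of their bound on the on-policy errors, and we restore it.} The minimax regret without constraints is $\sqrt{SAH^3K}$, which is smaller by $\sqrt{\N H}$.

The factor $\sqrt\N$ is the cost of learning each transition law in total variation. An unconstrained learner avoids it because it only needs the mean of one function, the optimal value, under each law. This works for any number of initial states. In a CMDP there is no Bellman optimality equation, and we show that a second initial state is enough to bring the factor back.

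\paragraph{Objective and Contributions.} Our objective is to determine how far the guarantee of \Opt{} can be improved. We let the initial state be drawn after the policy is chosen, and we do not let a violation from one initial state cancel against slack from another. A fixed initial state gives back the definitions of \citet{emp}. Table~\ref{tab} collects the rates.
\begin{description}
\item[A lower bound for all algorithms.] With two initial states and one constraint, $\Reg_+$ is at least of order $\sqrt{\N SAH^3K/\ln \N}$ (Theorem~\ref{thm:lower}). This is our main result. For dense transitions it reads $\wt\Omega(S\sqrt{AH^3K})$.
\item[The exact rate of \Opt.] For any initial distribution and any number of constraints, \Opt{} achieves $\wt O(\sqrt{\N SAH^3K})$ (Theorem~\ref{thm:upper}). Even with a fixed initial state it cannot do better, whichever concentration inequality defines its confidence sets (Theorem~\ref{thm:sets}).
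\item[Separations between the two regrets.] On the instances of Theorem~\ref{thm:lower}, a polynomial-time dual algorithm has signed regret $\wt O(\sqrt{SAH^3K})$ (Theorem~\ref{thm:dual}). In contrast, sublinear $\Reg_+$ with two initial states is NP-hard (Theorem~\ref{thm:np}), and is impossible in linear CMDPs of dimension two (Proposition~\ref{prop:linear}).
\end{description}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l||c|c|}
\hline
Initial state & Regret & Algorithms & Lower bound & Upper bound\\ \hline\hline
fixed & $\Reg_+$ & \Opt{} \citep{emp} & & $\sqrt{\N SAH^4K}$\\ \hline
fixed & $\Reg_+$ & \Opt, best confidence sets & $\sqrt{\N SAH^3K}$ & $\sqrt{\N SAH^3K}$\\ \hline
random & $\Reg_+$ & all & $\sqrt{\N SAH^3K}$ & $\sqrt{\N SAH^3K}$\\ \hline
random & $\Reg$ & all & $\sqrt{SAH^3K}$ & $(1+\rho)\sqrt{SAH^3K}$\\ \hline
\end{tabular}
\caption{Leading terms, without logarithms. The last row concerns one constraint with Slater ratio $\rho$, and its lower bound is the unconstrained one \citep{domingues}.}
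\label{tab}
\end{table}

\subsection{Related Work}

For unconstrained MDPs, \citet{azar} removed the extra $\sqrt S$ from model-based regret bounds. The same has since been done for one constraint, with a generative model \citep{vaswani} and for the signed regret \citep{yu21,liu}. Theorem~\ref{thm:dual} is a variant of the latter results, with the bonus of \citet{mvp}. We prove it so that both sides of the separation hold in the same model.

Later work on $\Reg_+$ has obtained sublinear bounds with primal-dual methods \citep{muller,stradi} and in linear CMDPs \citep{ghosh,zhou}. The tabular lower bounds we know that exceed the unconstrained rate do so through a small Slater margin \citep{vaswani,zuo}. Our instances have margin $\Omega(H)$. For chance constraints, \citet{lu} give a sample complexity proportional to the support size, with a lower bound that does not depend on it. That constrained optimal policies depend on the starting point is classical \citep{haviv,altman}. To our knowledge, its statistical cost has not been determined before.

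An extra factor $S$ in sample complexity is known to be necessary in reward-free exploration \citep{jin}, where exponentially many reward functions must be handled. Our instances have one objective and one constraint, both known in advance. The factor comes instead from the difficulty of estimating an $\ell_1$ distance. We use the moment-matching method developed for that problem \citep{lns,cailow,valiant,jiao}, the paired perturbations of \citet{paninski}, and the waiting state and tree of \citet{domingues}.

\citet{osband} argued that rectangular confidence sets are too wide, and Theorem~\ref{thm:sets} is a rigorous statement of this kind for CMDPs. The gain of $\sqrt H$ in Theorem~\ref{thm:upper} has precedents: \citet{yu24} obtain such a gain in safe learning through the law of total variance, and \citet{foster} and \citet{lu} compare laws of whole trajectories, as we do. Theorem~\ref{thm:np} is in the spirit of the hardness of memoryless control \citep{littman}.

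\section{Preliminaries}

\subsection{Finite-Horizon Constrained MDPs}

A CMDP has transition laws $p_h(\cdot\mid s,a)$ for $h\in[H]$, each supported on at most $\N$ states, and a known initial distribution $\mu$. Each step produces an objective cost and $I$ constraint costs. These are random variables in $[0,1]$ with means $c_h(s,a)$ and $d_{i,h}(s,a)$. The thresholds are $\alpha_i\in[0,H]$. For a cost function $l$, let
\[
V^\pi(s;l,p)=\E\Big[\sum_{h=1}^H l_h(s_h,a_h)\,\Big|\,s_1=s,\pi,p\Big],\qquad V^\pi(\mu;l,p)=\E_{s\sim\mu}V^\pi(s;l,p).
\]
We omit $p$ when it is the true kernel, and the index $i$ when $I=1$. With $\Pi^{\rm MR}$ the set of non-stationary Markov randomized policies, the problem is
\begin{equation}\label{eq:cmdp}
V^\star=\min_{\pi\in\Pi^{\rm MR}}V^\pi(\mu;c)\quad\text{s.t.}\quad V^\pi(s;d_i)\le\alpha_i\quad\forall i\in[I],\ s\in\operatorname{supp}\mu .
\end{equation}
\begin{assumption}[Feasibility]
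Problem~\eqref{eq:cmdp} has a feasible policy. We denote an optimal one by $\pi^\star$.
\end{assumption}
The \emph{averaged problem} only requires $V^\pi(\mu;d_i)\le\alpha_i$. It is an ordinary CMDP, and we denote its value by $V^\circ\le V^\star$.

\subsection{The Learning Problem}

In episode $k$ the agent chooses $\pi_k\in\Pi^{\rm MR}$. Then $s_1^k\sim\mu$ is drawn, and the agent observes a trajectory of $\pi_k$ with its costs. We define
\begin{equation}\label{eq:reg}
\Reg_+(K;c)=\sum_{k=1}^K\big[V^{\pi_k}(\mu;c)-V^\star\big]_+,\qquad
\Reg_+(K;d)=\max_{i\in[I]}\sum_{k=1}^K\E_{s\sim\mu}\big[V^{\pi_k}(s;d_i)-\alpha_i\big]_+ .
\end{equation}
The $k$-th term of the second sum is the conditional expectation of $[V^{\pi_k}(s_1^k;d_i)-\alpha_i]_+$. The signed regrets $\Reg(K;c)$ and $\Reg(K;d)$ are obtained by deleting the positive parts.

\begin{remark}\label{rem:scope}
The protocol describes one controller that must be safe from each starting condition and does not record which one occurred. Without constraints this restriction costs nothing, since one Markov policy is optimal from every state. It is essential for Theorem~\ref{thm:lower}: if the policy may depend on the initial state, then \eqref{eq:cmdp} splits into ordinary CMDPs. For the ordinary problem with a fixed initial state, our lower bound (Theorem~\ref{thm:sets}) concerns \Opt{} and not all algorithms.
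\end{remark}

\subsection{Notations and Definitions}

When $(s,a,h,k)$ is clear, $n$ denotes the larger of $1$ and the number of visits to $(s,a,h)$ before episode $k$. The corresponding empirical averages are $\wb p,\wb c,\wb d_i$. Before the first visit, $\wb p$ is uniform and the empirical costs are zero. We write $pf=\sum_{s'}p(s')f(s')$ and $\Var_p(f)=p(f-pf)^2$. For a confidence parameter $\delta\in(0,1)$,
\[
L=\ln\big(32S^2AH(I+1)K^2/\delta\big).
\]
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. We call $(S,A,H,\N)$ \emph{admissible} if $S\ge16$, $A\ge2$, $H\ge4\log_2S$ and $2\le\N\le S$.

\section{Lower Bounds for CMDPs}\label{sec:lower}

The hard instances have two initial states, $x$ and $y$. From $x$ the process moves to a uniformly distributed \emph{outcome} state. From $y$ the agent selects one of $M\asymp SAH$ \emph{arms}, and arm $m$ produces an outcome with an unknown law $p_m$. The agent then accepts or rejects the outcome. Accepting incurs constraint cost and rejecting incurs objective cost, so a good policy makes the constraint tight from both initial states.

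The costs are set so that tightness means accepting with probability $1/2$ from $x$ and $1/2+\beta$ from $y$. A Markov policy uses the same acceptance rule in both cases. It can therefore meet both targets only with an arm at total variation distance at least $\beta$ from uniform. We plant one such arm among others at distance at most $\beta-\Delta$. Telling the two types apart takes about $\N/(\Delta^2\ln\N)$ samples per arm, whereas comparing means would take $1/\Delta^2$.

\begin{result}
\begin{theorem}[Lower Bound with Two Initial States]\label{thm:lower}
Let $(S,A,H,\N)$ be admissible, $K\ge1$ and $\kappa\in(0,1/2]$. For every algorithm there is a CMDP with one constraint and two initial states, of probabilities $1-\kappa$ and $\kappa$, on which
\[
\E\big[\Reg_+(K;c)+\Reg_+(K;d)\big]\gtrsim\min\Big\{\sqrt{\frac{\kappa\,\N SAH^3K}{\ln\N}},\ \frac{\kappa HK}{\ln\N}\Big\}.
\]
This holds even if the algorithm is given the costs, which are deterministic, the value $V^\star$, and a policy with constraint margin $H/4$ from both initial states. Moreover, $V^\star=V^\circ$.
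\end{theorem}
\end{result}

The proof is in Appendix~\ref{app:lower}. Since $V^\star=V^\circ$, the comparator is that of an ordinary CMDP, and the difficulty comes only from how violations are counted. The bound exceeds the unconstrained rate as soon as $\kappa\gg(\ln\N)/\N$, so the initial state may be almost fixed.

The same construction covers a constraint that is checked in a simulator. In that version memory does not help, and the agent knows the feasible set exactly.

\begin{corollary}\label{cor:sim}
Suppose the initial state $s_1$ is fixed, policies may depend on the history, and the only constraint is $V^\pi(s_1;d,p^0)\le\alpha$ for a known kernel $p^0$. Define $V^\star$ and $\Reg_+(K;d)$ with this constraint. Then the inequality of Theorem~\ref{thm:lower} holds with $\kappa=1$.
\end{corollary}

\section{Upper Confidence Bounds for CMDPs}\label{sec:upper}

We now return to \Opt{} (Algorithm~\ref{alg:opt}). Given a bound $\wb\N\in[\N,S]$, let $B_{h,k}(s,a)$ be the set of laws $p'$ on at most $\wb\N$ states such that
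\begin{equation}\label{eq:box}
|p'(s')-\wb p(s')|\le2\sqrt{\frac{\wb p(s')(1-\wb p(s'))L}{n}}+\frac{14L}{3n}\qquad\forall s'.
\end{equation}
Let $B_k$ be the product of these sets over $(s,a,h)$. The optimistic costs are $\wt c^k=[\wb c-\sqrt{L/n}]_+$ and $\wt d^k_i=[\wb d_i-\sqrt{L/n}]_+$. The policy of episode $k$ solves
\begin{equation}\label{eq:plan}
\min_{\pi\in\Pi^{\rm MR},\ p'\in B_k}V^\pi(\mu;\wt c^k,p')\quad\text{s.t.}\quad V^\pi(s;\wt d_i^k,p')\le\alpha_i\quad\forall i,\ s\in\operatorname{supp}\mu .
\end{equation}
For a fixed initial state and $\wb\N=S$, this is the extended linear program of \citet{emp}, apart from the value of $L$ and the clipping of the costs at zero. In general we do not claim that \eqref{eq:plan} can be solved efficiently (see Theorem~\ref{thm:np}).

\begin{algorithm}[h]
\caption{\Opt{} with an initial distribution}\label{alg:opt}
\begin{algorithmic}
\REQUIRE $\delta$, $\wb\N$
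\FOR{$k=1,\dots,K$}
\STATE Let $(\pi_k,\wt p_k)$ solve \eqref{eq:plan}, or choose any policy if it is infeasible
\STATE Run $\pi_k$ and update the counts and empirical averages
\ENDFOR
\end{algorithmic}
\end{algorithm}

The original analysis adds the transition errors of the $H$ steps. We bound the distance between the laws of whole trajectories, where these errors add in squares.

\begin{result}
\begin{theorem}[Regret Bounds for \Opt]\label{thm:upper}
For every feasible CMDP, with probability at least $1-\delta$, Algorithm~\ref{alg:opt} satisfies
\[
\Reg_+(K;c)+\Reg_+(K;d)\lesssim L\sqrt{\N SAH^3K}+L^2\,\wb\N SAH^2 .
\]
If $\wb\N=\N$, the second term can be dropped.
\end{theorem}
\end{result}

Take $\delta=1/(2K)$ here and $\kappa=1/2$ in Theorem~\ref{thm:lower}. For admissible sizes and every $K$, the minimax cancellation-free regret with a random initial state is then
\[
\wt\Theta\big(\min\{\sqrt{\N SAH^3K},\,HK\}\big).
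\]

\citet{emp} note that other concentration inequalities can replace \eqref{eq:box}. None of them improves the rate, even for a fixed initial state. A \emph{confidence rule} maps $(s,a,h,k)$ and the list of successors observed at $(s,a,h)$ to a nonempty closed set of laws. We call it \emph{valid} if the following holds for each $(s,a,h)$ and each law on at most $\N$ states. With probability at least $15/16$ over an i.i.d.\ sample of size $K$ from this law, the law belongs to the sets computed from all prefixes of the sample, for all $k\le K$.

\begin{result}
\begin{theorem}[Lower Bound for All Confidence Sets]\label{thm:sets}
Let $(S,A,H,\N)$ be admissible, $\N\ge6400$ and $K\ge16(L+1)$. Run Algorithm~\ref{alg:opt} with $B_{h,k}(s,a)$ given by any valid confidence rule, and with any tie-breaking. There is a CMDP with one constraint and a fixed initial state on which
\[
\E\,\Reg_+(K;d)\gtrsim\min\{\sqrt{\N SAH^3K},\,HK\}.
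\]
\end{theorem}
\end{result}

Both theorems are proved in Appendix~\ref{app:opt}.

\section{Signed versus Cancellation-Free Regret in CMDPs}

\subsection{Optimistic Dual Algorithm for CMDPs}

In this subsection $I=1$.
\begin{assumption}[Slater Point]\label{ass:slater}
Some policy $\wb\pi$ has $V^{\wb\pi}(\mu;d)<\alpha$, and the agent knows a number
$\rho\ge(V^{\wb\pi}(\mu;c)-V^\circ)/(\alpha-V^{\wb\pi}(\mu;d))$.
\end{assumption}
Algorithm~\ref{alg:dual} alternates optimistic planning for the Lagrangian cost with a gradient step on the multiplier, as \texttt{OptDual-CMDP} of \citet{emp} does. It plans with the operator
\[
\Phi(f)=\wb pf-\max\Big\{4\sqrt{\Var_{\wb p}(f)L/n},\ 16HL/n\Big\}.
\]

\begin{algorithm}[h]
\caption{Optimistic dual algorithm with a variance bonus}\label{alg:dual}
\begin{algorithmic}
\REQUIRE $\delta$, $\Gamma=\rho+1$, $\lambda_1=0$
\FOR{$k=1,\dots,K$}
\STATE Round $\lambda_k$ down to a multiple $\hat\lambda_k$ of $\Gamma/K$, and set $\wb\ell=(\wb c+\hat\lambda_k\wb d)/(1+\hat\lambda_k)$ and $U_{H+1}=0$
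\STATE For $h=H,\dots,1$: $Q_h(s,a)=[\wb\ell-\sqrt{L/n}+\Phi(U_{h+1})]_+$ and $U_h(s)=\min_aQ_h(s,a)$
\STATE Run a deterministic greedy policy $\pi_k$, and let $\hat g_k$ be the observed total constraint cost minus $\alpha$
\STATE Let $\lambda_{k+1}$ be the projection of $\lambda_k+\Gamma\hat g_k/(H\sqrt K)$ on $[0,\Gamma]$, and update the empirical averages
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{result}
\begin{theorem}[Signed Regret Bounds]\label{thm:dual}
Under Assumption~\ref{ass:slater}, with probability at least $1-\delta$, Algorithm~\ref{alg:dual} satisfies
\[
\max\{\Reg(K;c),\Reg(K;d)\}\lesssim(1+\rho)\big(L\sqrt{SAH^3K}+L^2S^2AH^3\big).
\]
\end{theorem}
\end{result}

The proof is in Appendix~\ref{app:dual}. The instances of Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass:slater} with $\rho=1$. For $\kappa=1/2$ and $K\ge S^3AH^3$, the best achievable $\Reg_+$ on this family therefore exceeds the bound on $\Reg$ by a factor $\sqrt\N$, up to logarithms.

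\begin{remark}
The cancellation that matters is between episodes with different initial states. The proof of Theorem~\ref{thm:lower} rests on the linear identity \eqref{eq:identity}, which can be summed over episodes before positive parts are taken. The same lower bound thus holds for $[\Reg(K;c)]_++\E_{s\sim\mu}[\sum_k(V^{\pi_k}(s;d)-\alpha)]_+$.
\end{remark}

\subsection{Computation and Large State Spaces}

Algorithm~\ref{alg:dual} runs in polynomial time. This cannot be expected of an algorithm that controls $\Reg_+$.

\begin{result}
\begin{theorem}[Hardness]\label{thm:np}
Fix $\epsilon>0$. Suppose that a randomized algorithm, given the model, runs in time polynomial in its size and in $K$, and has $\E[\Reg_+(K;c)+\Reg_+(K;d)]\le\mathrm{poly}(S)K^{1-\epsilon}$ on all feasible CMDPs with two equally likely initial states, $I=1$, $A=2$ and $H=3$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
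\end{result}

A CMDP is \emph{linear} if, at each step, its costs and transition laws are linear functions of a known feature vector $\phi(s,a)$. In the usual formulation, such CMDPs admit $\sqrt K$ bounds on $\Reg_+$ that do not depend on $S$ \citep{zhou}. These bounds do not extend to a second initial state.

\begin{proposition}\label{prop:linear}
For every $K$ and every algorithm, there is a linear CMDP of dimension two, with two equally likely initial states, $I=1$ and $A=H=2$, on which $\E[\Reg_+(K;c)+\Reg_+(K;d)]\ge K/16$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:sep}.

\section{Conclusions and Summary}

The bound of \citet{emp} for \Opt{} exceeds the unconstrained rate by $\sqrt{\N H}$. The factor $\sqrt H$ comes from the analysis. The factor $\sqrt\N$ belongs to the algorithm, and with a random initial state it belongs to the problem. In that setting \Opt{} is minimax optimal up to logarithms, and cancellation-free regret is harder than signed regret both statistically and computationally.

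Our instances become easy if the policy remembers one bit. We do not know whether a bounded memory suffices when there are many initial states, or whether the factor $\sqrt{\ln\N}$ in Theorem~\ref{thm:lower} can be removed.

\appendix

\section{Lower Bound with Two Initial States}\label{app:lower}

For $I=1$, let $\loss(\pi)=[V^\pi(\mu;c)-V^\star]_++\E_{s\sim\mu}[V^\pi(s;d)-\alpha]_+$. The sum of the two regrets in \eqref{eq:reg} is $\sum_k\loss(\pi_k)$.

\begin{lemma}[Complementary Costs]\label{lem:balance}
Let $\mu(y)=\kappa\le1/2$ and $\mu(x)=1-\kappa$. Suppose that $V^\pi(\mu;c)+V^\pi(\mu;d)$ does not depend on $\pi$, and that some Markov policy has constraint value exactly $\alpha$ from both $x$ and $y$. Then $V^\star=V^\circ$. Moreover, for every $\pi$, writing $e_s=V^\pi(s;d)-\alpha$,
\[
V^\pi(\mu;c)-V^\star=-(1-\kappa)e_x-\kappa e_y,\qquad \loss(\pi)\ge\tfrac\kappa2(e_x-e_y).
\]
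\end{lemma}
\begin{proof}
Let $C$ be the constant sum. A policy that is feasible for the averaged problem has objective at least $C-\alpha$, and the tight policy attains this value. Hence $V^\star=V^\circ=C-\alpha$, which gives the first formula. Rearranging it,
\begin{equation}\label{eq:identity}
\kappa(e_x-e_y)=e_x+\big(V^\pi(\mu;c)-V^\star\big).
\end{equation}
The right side is at most $2\,\loss(\pi)$, because $\mu(x)\ge1/2$.
\end{proof}

\subsection{Two Indistinguishable Priors}

Let $\mathcal Z=[J]\times\{\pm1\}$ be the set of outcomes, and let $u$ be the uniform law on $\mathcal Z$. For $\theta\in[-1,1]^J$ define
\[
p_\theta(j,\sigma)=\frac{1+\sigma\theta_j}{2J},\qquad\Psi(\theta)=\TV(p_\theta,u)=\frac1{2J}\sum_j|\theta_j| .
\]
In this appendix $n$ is a sample size, and $1/0=\infty$.

\begin{lemma}\label{lem:priors}
For all integers $J\ge1$ and $n\ge0$, there are laws $\Lambda_0,\Lambda_1$ on $[-1,1]^J$ and numbers $0<\Delta\le\beta\le1/4$ with the following properties.
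\begin{enumerate}
\item[(a)] Almost surely, $\Psi(\theta)\le\beta-\Delta$ under $\Lambda_0$, and $\beta\le\Psi(\theta)\le\beta+\Delta$ under $\Lambda_1$.
\item[(b)] $\TV\big(\E_{\Lambda_0}p_\theta^{\otimes n},\E_{\Lambda_1}p_\theta^{\otimes n}\big)\le1/4$.
\item[(c)] $\Delta\gtrsim\min\big\{\sqrt{J/(n\ln(2J))},\,1/\ln(2J)\big\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R=\lceil\ln(8J)\rceil$ and $\tau=\min\{1/2,\sqrt{JR/(4n)}\}$.

\emph{Matching moments.} The Fej\'er kernel $F(\varphi)=\sum_{|l|<R}(1-|l|/R)\cos(2l\varphi)$ is nonnegative and has mean one on $[0,2\pi)$. By symmetry in $l$,
\[
F(\varphi)\cos(4R\varphi)=\sum_{|l|<R}(1-|l|/R)\cos\big(2(2R+l)\varphi\big),
\]
and every frequency on the right exceeds $2R$. Hence $f_b=(1+(-1)^b\cos(4R\varphi))F$, for $b=0,1$, are probability densities with respect to the uniform law. Since $\sin^r\varphi$ is a trigonometric polynomial of degree $r$, it has the same mean under $f_0$ and $f_1$ for $r\le2R$.

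Let $\gamma_b$ be the mean of $|\sin\varphi|$ under $f_b$. The uniform mean of $|\sin\varphi|\cos(2l\varphi)$ is $-2/(\pi(4l^2-1))$, and the weights $1-|l|/R$ sum to $R$. Therefore
\[
\gamma:=\gamma_1-\gamma_0=\sum_{|l|<R}\frac{4(1-|l|/R)}{\pi(4(2R+l)^2-1)}\ge\frac1{9\pi R}.
\]
Let $\Lambda_b'$ be the law of $\theta=(\tau\sin\varphi_j)_{j\le J}$ with $\varphi_j$ i.i.d.\ from $f_b$.

\emph{Distance between the samples.} The indices $j$ of $n$ samples from $p_\theta$ are i.i.d.\ uniform, whatever $\theta$ is. Condition on them, and let $n_j$ be the number of occurrences of $j$. Under $\Lambda'_b$, the groups of signs attached to different indices are independent. Relative to the uniform law on $\{\pm1\}^{n_j}$, group $j$ has density
\[
\E_b\prod_{t\le n_j}(1+\theta_j\sigma_t)=\sum_{U\subseteq[n_j]}\E_b\big[\theta_j^{|U|}\big]\prod_{t\in U}\sigma_t .
\]
The coefficients for $b=0$ and $b=1$ agree when $|U|\le2R$, and otherwise differ by at most $2\tau^{|U|}$. Total variation is at most half the $L^2$ distance of the densities. By Parseval's identity, the two laws of group $j$ are thus within $(\sum_{r>2R}\binom{n_j}r\tau^{2r})^{1/2}$. For $r>2R$,
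\[
\E\binom{n_j}{r}\tau^{2r}=\binom nr\Big(\frac{\tau^2}J\Big)^r\le\Big(\frac{en\tau^2}{Jr}\Big)^r\le(e/8)^r\le e^{-r}.
\]
Summing over $j$ and applying Jensen's inequality, the two laws of the whole sample are within $Je^{-R}\le1/8$.

\emph{Conditioning.} Let $\Lambda_b$ be $\Lambda'_b$ conditioned on $|J^{-1}\sum_j|\sin\varphi_j|-\gamma_b|\le\gamma/4$. By Hoeffding's inequality this event fails with probability at most $2e^{-J\gamma^2/8}$. This is at most $1/16$ for $J\ge J_0$, where $J_0$ is an absolute constant. For such $J$, (b) holds since $1/8+2/16=1/4$. Properties (a) and (c) hold with $\beta=\frac\tau2(\gamma_1-\gamma/4)$ and $\Delta=\tau\gamma/4$.

\emph{Small $J$.} For $J<J_0$, take instead $\tau=\min\{1/2,1/(3\sqrt n)\}$. Let $\Lambda_0$ and $\Lambda_1$ be the point masses at $0$ and $(\tau,\dots,\tau)$, and let $\beta=\Delta=\tau/2$. Then (a) and (c) are immediate. The $\chi^2$ divergence between the samples is $(1+\tau^2)^n-1\le1/4$, which gives (b).
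\end{proof}

\subsection{The Hard Instances}\label{app:instances}

Set
\[
J=\big\lfloor\tfrac12\min\{\N,S/4\}\big\rfloor,\quad D=\lfloor\log_2(S/4)\rfloor,\quad T=\lfloor H/4\rfloor,\quad h^*=T+D+2,\quad W=H-h^*,\quad M=T2^DA .
\]
Admissibility gives $\N/16\le J\le\N/2$, $\ h^*-1\ge H/4$, $\ W\ge H/2$ and $M\ge\max\{32,SAH/40\}$. Apply Lemma~\ref{lem:priors} with $n=\lfloor16\kappa K/M\rfloor$.

The states are $x,y,\oplus,\ominus$, the outcomes $\mathcal Z$, and the nodes of a complete binary tree of depth $D$. Their number is at most $4+S/4+S/2\le S$, and any remaining states are unreachable. Unspecified transitions are self-loops, and unspecified costs are zero.
\begin{itemize}
\item In $y$ at a step $h<T$, action $1$ stays in $y$ and the other actions lead to the root. At step $T$ all actions lead to the root.
\item At an inner node, action $1$ leads to the left child and the other actions lead to the right child.
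\item An \emph{arm} is a triple $m$ consisting of a step in $\{D+2,\dots,D+T+1\}$, a leaf and an action. There are $M$ arms. Arm $m$ leads to an outcome drawn from $p_{\theta_m}$.
\item In $x$, each of the steps $1,\dots,h^*-1$ has constraint cost $\beta W/(h^*-1)\le1$. At step $h^*-1$ all actions lead to an outcome drawn from $u$.
\item An outcome is held until step $h^*$. At that step, action $1$ (accept) leads to $\oplus$ and the other actions (reject) lead to $\ominus$.
\item In each of the last $W$ steps, $(c,d)=(0,1)$ in $\oplus$ and $(c,d)=(1,0)$ in $\ominus$.
\end{itemize}
The threshold is $\alpha=W(1/2+\beta)$, and $\mu(y)=\kappa=1-\mu(x)$. We draw $m^*$ uniformly from the arms. We then draw $\theta_{m^*}\sim\Lambda_1$ and $\theta_m\sim\Lambda_0$ for $m\ne m^*$, independently.

For a policy $\pi$, let $w(m)$ be its probability of using arm $m$ from $y$. This probability does not depend on the $\theta_m$. We write $w_k$ for the vector associated with $\pi_k$.

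\begin{lemma}[The Planted Arm Is Not Found]\label{lem:search}
For every algorithm, every $\kappa\in(0,1]$ and every $k\le K$, we have $\E\,w_k(m^*)\le3/8$.
\end{lemma}
\begin{proof}
Give each arm an infinite list of outcomes, i.i.d.\ given $\theta_m$, which are revealed in order as the arm is used. Compare the actual run with a \emph{null run}, in which $\theta_{m^*}$ is also drawn from $\Lambda_0$. The two runs share $m^*$, the inputs, the initial states, the randomness of the agent and the lists of all other arms. By Lemma~\ref{lem:priors}(b), we can couple the two lists of $m^*$ so that their first $n$ entries agree with probability at least $3/4$.

The null run is independent of $m^*$. In it, $w_k(m^*)$ has mean $1/M$, and the number of uses of $m^*$ has mean $\kappa K/M$. By Markov's inequality, that number exceeds $n$ with probability at most $1/16$. If it does not exceed $n$ and the first $n$ entries agree, the two runs coincide. Hence $\E\,w_k(m^*)\le1/32+1/16+1/4\le3/8$.
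\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sim}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\pi\in\Pi^{\rm MR}$, let $v(z)=\pi_{h^*}(1\mid z)$ be its acceptance rule. Then
\begin{equation}\label{eq:values}
V^\pi(x;d)=W(\beta+uv),\qquad V^\pi(y;d)=W\sum_mw(m)\,p_{\theta_m}v .
\end{equation}
The sum of the objective and constraint values is $W(1+\beta)$ from $x$ and $W$ from $y$, for every policy.

Consider the policy that uses $m^*$ and the rule
\[
v(j,\sigma)=\frac12+\frac{\beta\,\sigma\operatorname{sign}(\theta_{m^*,j})}{2\Psi(\theta_{m^*})}.
\]
This rule takes values in $[0,1]$ because $\Psi(\theta_{m^*})\ge\beta$. It has $uv=1/2$ and $p_{\theta_{m^*}}v=1/2+\beta$, so both values in \eqref{eq:values} equal $\alpha$. Thus Lemma~\ref{lem:balance} applies.

The policy that always rejects has margin at least $W/2\ge H/4$ from both initial states. Its Slater ratio is $1$, by the first formula of Lemma~\ref{lem:balance}. This policy, the costs and $V^\star$ are the same for all instances of the family, so they carry no information.

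For every $v\in[0,1]^{\mathcal Z}$ we have $(p_\theta-u)v\le\Psi(\theta)$. By \eqref{eq:values} and Lemma~\ref{lem:priors}(a), every Markov policy satisfies
\[
e_x-e_y\ge W\sum_mw(m)\big(\beta-\Psi(\theta_m)\big)\ge W\Delta\big(1-2w(m^*)\big).
\]
Lemmas~\ref{lem:balance} and~\ref{lem:search} now give
\[
\E\sum_k\loss(\pi_k)\ge\frac\kappa2\cdot\frac{W\Delta K}4\ge\frac{\kappa HK\Delta}{16}.
\]
Some instance of the family attains at least this average. To conclude, insert Lemma~\ref{lem:priors}(c) and use $J\ge\N/16$, $\ \ln(2J)\le\ln\N$ and $n\le640\,\kappa K/(SAH)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sim}]
Use the same instances with $\kappa=1$ and $\alpha=W/2$. Let $p^0$ be the kernel in which every arm has law $u$. Given the arm, the outcome is independent of the earlier history. A history-dependent policy therefore accepts outcome $z$ after arm $m$ with a probability $v_m(z)$ that is the same under $p$ and $p^0$. Consequently
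\[
V^\pi(y;c)+V^\pi(y;d,p^0)=W-W\sum_mw(m)(p_{\theta_m}-u)v_m\ge W-W\sum_mw(m)\Psi(\theta_m).
\]
Using $m^*$ and accepting a more likely outcome of each pair is feasible. This shows that $V^\star+\alpha\le W-W\Psi(\theta_{m^*})$. The regret and violation of an episode thus sum to at least $W\Delta(1-w(m^*))$. The proof of Lemma~\ref{lem:search} does not use the Markov property of the policies, so we conclude as before.
\end{proof}

\section{Optimistic Algorithm based on Confidence Sets}\label{app:opt}

\subsection{Failure Events}\label{app:fail}

We use Theorem~4 of \citet{mp} in the following form. For a fixed $f$ with values in $[0,b]$ and a fixed number $n$ of samples, with probability at least $1-4e^{-L}$,
\begin{equation}\label{eq:bern}
|(\wb p-p)f|\le2\sqrt{\Var_{\wb p}(f)L/n}+14bL/(3n).
\end{equation}
The inequality is trivial when there is at most one sample.

Let $Y_k\in[0,H]$ be the sum of $1/n$ over the $H$ triples visited in episode $k$. Let $\omega_k$ be its conditional expectation given the past and $\pi_k$. The \emph{good event} consists of the following statements.
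\begin{enumerate}
\item[(G1)] $p\in B_k$ for all $k$.
\item[(G2)] $|\wb l-l|\le\sqrt{L/n}$ for $l\in\{c,d_1,\dots,d_I\}$ and all $s,a,h,k$.
\item[(G3)] $\sum_k\omega_k\le4SAHL$.
\end{enumerate}
Union bounds with \eqref{eq:bern} and with Hoeffding's inequality show that (G1) and (G2) each fail with probability at most $\delta/8$.

For (G3), note that $\sum_kY_k\le SAH(2+\ln K)\le SAHL$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp(\sum_{j\le k}(\omega_j/2-Y_j)/H)$ is a supermartingale. Hence $\sum_k\omega_k\le2\sum_kY_k+2HL$, except with probability $e^{-L}\le\delta/8$.

Every $p'$ that satisfies \eqref{eq:box} also satisfies
\begin{equation}\label{eq:sqrt}
\big|\sqrt{p'(s')}-\sqrt{\wb p(s')}\big|\le7\sqrt{L/n}\qquad\forall s'.
\end{equation}
If $\wb p(s')\ge L/n$, this follows from $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$. Otherwise it follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

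\subsection{Bounds of On-Policy Errors}

\begin{lemma}\label{lem:tv}
Let $P$ and $P'$ be the trajectory laws of one policy, started from $\mu$, under kernels $p$ and $p'$. At each $(s,a,h)$ let
\[
\chi=\sum_{s':\,p(s')>0}\big(\sqrt{p'(s')}-\sqrt{p(s')}\big)^2,\qquad o=\sum_{s':\,p(s')=0}p'(s').
\]
Let $X$ and $O$ be the expected sums of $\chi$ and $o$ along a trajectory drawn from $P$. Then $\TV(P,P')\le2\sqrt X+5X+O$.
\end{lemma}
\begin{proof}
Under $P$, let $z_h=\sqrt{p'_h(s_{h+1}\mid s_h,a_h)/p_h(s_{h+1}\mid s_h,a_h)}-1$. Then $\TV(P,P')=\E[1-\prod_h(1+z_h)^2]_+$. We claim that
\[
\Big[1-\prod_h(1+z_h)^2\Big]_+\le2\Big|\sum_hz_h\Big|+4\sum_hz_h^2 .
\]
If some $z_h<-1/2$, the right side is at least $1$. Otherwise the claim follows from $1-t\le-\ln t$ and $\ln(1+z)\ge z-z^2$.

Given the history up to $a_h$, the mean of $z_h^2$ is $\chi$ and the mean of $(1+z_h)^2$ is $1-o$. So the mean of $z_h$ is $-(\chi+o)/2$. Splitting $\sum_hz_h$ into a martingale and its compensator gives $\E|\sum_hz_h|\le\sqrt X+(X+O)/2$. Taking expectations in the claim proves the lemma.
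\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Work on the good event. Then $\wt c^k\le c$, $\wt d_i^k\le d_i$ and $p\in B_k$, so $(\pi^\star,p)$ is feasible in \eqref{eq:plan}. It follows that $V^{\pi_k}(\mu;\wt c^k,\wt p_k)\le V^\star$, and that $V^{\pi_k}(s;\wt d_i^k,\wt p_k)\le\alpha_i$ on the support of $\mu$. The $k$-th term of each sum in \eqref{eq:reg} is therefore at most
\[
\E_{s\sim\mu}\big|V^{\pi_k}(s;l,p)-V^{\pi_k}(s;\wt l^k,\wt p_k)\big|
\]
for the relevant cost $l$.

Replacing $l$ by $\wt l^k$ under $p$ contributes at most $2\sqrt{HL\omega_k}$, by (G2) and the Cauchy--Schwarz inequality. Next replace $p$ by $\wt p_k$. The total of $\wt l^k$ lies in $[0,H]$, and $\TV(P,P')$ is the $\mu$-average of the total variation distances given $s_1$. So this step contributes at most $H\,\TV(P,P')$.

By \eqref{eq:sqrt}, $(\sqrt{\wt p_k(s')}-\sqrt{p(s')})^2\le196L/n$ for every $s'$. Hence $X\le196\,\N L\omega_k$ and $O\le196\,\wb\N L\omega_k$. By Lemma~\ref{lem:tv}, the $k$-th term is
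\[
\lesssim H\sqrt{\N L\omega_k}+H\wb\N L\omega_k .
\]
Summing over $k$, with the Cauchy--Schwarz inequality and (G3), proves the bound. For the last claim, each regret is at most $HK$, and $\min\{HK,L^2\N SAH^2\}\le L\sqrt{\N SAH^3K}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sets}}

\begin{proof}
\emph{The instances.} We modify the construction of Appendix~\ref{app:instances}. Now $J\ge400$, and $x$ is the only initial state. At step $1$, action $1$ has objective cost $1$ and leads to $\ominus$. The other actions \emph{enter}, which means that they lead to $y$. The tree is unchanged, and $M'=(T-1)2^DA\ge M/2$ arms remain reachable. Outcomes are absorbing.

For a sign vector $\xi\in\{\pm1\}^J$, outcome $(j,\sigma)$ has constraint cost $1$ in each of the last $W$ steps if $\sigma\ne\xi_j$. All other costs are zero, and $\alpha=W/4$. Let
\[
n_0=\lfloor2K/M'\rfloor,\qquad\tau=\min\{1,\sqrt{J/(64n_0)}\}.
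\]
For $\zeta\in\{\pm1\}^J$, an arm with law $p_{\tau\zeta}$ has constraint value $\frac W2(1-\tau\langle\zeta,\xi\rangle/J)$. Draw $\xi$ uniformly. Given $\xi$, give each arm the law $p_{\tau\zeta}$, with an independent $\zeta$ uniform on $\{\langle\zeta,\xi\rangle\le0\}$. Every arm then has true constraint value at least $W/2$.

\emph{Many arms look safe.} Give each arm a list of outcomes, as before. Let $\mathcal T$ be the set of $\zeta'\in\{\pm1\}^J$ such that $p_{\tau\zeta'}$ lies in the confidence set of the arm for all $k$ and all prefixes of length at most $n_0$. Call the arm \emph{misleading} if some $\zeta'\in\mathcal T$ has $\langle\zeta',\xi\rangle\ge J/2$.

Suppose first that $\zeta$ is uniform and independent of $\xi$, and let $\nu$ be the uniform measure on the cube. Validity gives $\Pr(\zeta\notin\mathcal T)\le1/16$. Compare the joint law of $\zeta$ and the first $n_0$ outcomes with the law in which the outcomes are drawn from $u$, independently of $\zeta$. Under the second law, the likelihood ratio has second moment $(1+\tau^2)^{n_0}\le e^{J/64}$, and $\zeta\in\mathcal T$ has conditional probability $\nu(\mathcal T)$. By the Cauchy--Schwarz inequality,
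\[
\Pr\big(\zeta\in\mathcal T,\ \nu(\mathcal T)\le e^{-J/32}\big)\le\big(e^{J/64}e^{-J/32}\big)^{1/2}=e^{-J/128}.
\]
Applying McDiarmid's inequality to both tails of the Hamming distance to $\mathcal T$ gives
\[
\nu(\mathcal T)\,\nu\{\xi:\operatorname{dist}(\xi,\mathcal T)\ge r\}\le e^{-r^2/J}.
\]
Take $r=J/4$. Since $\xi$ is independent of $\mathcal T$, the arm fails to be misleading with probability at most $1/16+e^{-J/128}+e^{-J/32}\le1/8$.

The actual law of $(\xi,\zeta)$ is obtained by conditioning on $\langle\zeta,\xi\rangle\le0$, which at most doubles this probability. By Markov's inequality, the event $\mathcal G$ that at least $M'/2$ reachable arms are misleading has probability at least $1/2$.

\emph{The violation.} On $\mathcal G$, some misleading arm is used at most $n_0$ times during the whole run. A valid rule always contains a deterministic transition law, because its sample is not random. Also $\wt d^k\le d$, because the costs are deterministic. So in every episode, \eqref{eq:plan} has a feasible point that enters with probability $1/(2-\tau)\ge1/2+\tau/4$ and then uses this arm.

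The objective of \eqref{eq:plan} is $\wt c^k_1(x,1)\,\pi_1(1\mid x)$. Its coefficient is positive once action $1$ has been played more than $L$ times at $x$. From then on, on $\mathcal G$, every minimizer enters with probability at least $1/2+\tau/4$. Any such policy violates the constraint by at least $\tau W/8$.

An episode with a smaller entering probability plays action $1$ with probability at least $1/4$. The expected number of such episodes before the count exceeds $L$ is thus at most $4(L+1)$. Altogether,
\[
\E\,\Reg_+(K;d)\ge\frac{\tau W}8\Big(\frac K2-4(L+1)\Big)\ge\frac{\tau HK}{64}.
\]
Finally $\tau\gtrsim\min\{1,\sqrt{\N SAH/K}\}$, and some instance attains at least the average.
\end{proof}

\section{Constrained MDPs Dual Approach}\label{app:dual}

\subsection{Failure Events and Optimism}

Fix an episode $k$ and let $\ell=(c+\hat\lambda_kd)/(1+\hat\lambda_k)$. Let $V^*_h$ be the optimal unconstrained value function for the cost $\ell$, and let $V_h$ be the value function of $\pi_k$ for $\ell$. We add one statement to the good event of Appendix~\ref{app:fail}.
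\begin{enumerate}
\item[(G4)] Inequality~\eqref{eq:bern} holds for $f=V^*_{h+1}$ and $b=H$, for all triples, all sample sizes and all $K+1$ possible values of $\hat\lambda_k$.
\end{enumerate}
By a union bound, (G4) fails with probability at most $\delta/4$.

\begin{lemma}[Optimism]\label{lem:optimism}
On the good event, $0\le U_h\le V_h^*$ for all $h$.
\end{lemma}
\begin{proof}
The continuous map $\Phi$ is coordinatewise nondecreasing on $[0,H]^S$ \citep{mvp}. Indeed, where the second term of the maximum is the larger, its partial derivatives are $\wb p(s')$. Elsewhere $\sqrt{\Var_{\wb p}(f)}\ge4H\sqrt{L/n}$, and they are
\[
\wb p(s')\Big(1-4\sqrt{L/n}\;\frac{f(s')-\wb pf}{\sqrt{\Var_{\wb p}(f)}}\Big)\ge0 .
\]
If $U_{h+1}\le V^*_{h+1}$, then (G4) gives $\Phi(U_{h+1})\le\Phi(V_{h+1}^*)\le pV^*_{h+1}$. By (G2), $\wb\ell-\sqrt{L/n}\le\ell$. Backward induction completes the proof.
\end{proof}

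\subsection{Proof of Theorem~\ref{thm:dual}}

\begin{proof}
\emph{The planning error.} Let $G_h=V_h-U_h$. By Lemma~\ref{lem:optimism}, $0\le V_h^*-U_h\le G_h\le H$. At the greedy action, with the index $h+1$ omitted on the right,
\[
G_h(s)\le pG+2\sqrt{L/n}+\big(\wb pU-\Phi(U)\big)+(p-\wb p)V^*+(\wb p-p)(V^*-U).
\]
By \eqref{eq:sqrt}, we have $\wb p\le(1+1/H)p+98HL/n$ and $\wb p\le2p+98L/n$ in each coordinate. The first inequality bounds the last term by $pG/H+98SH^2L/n$. The second gives, for $f\in\{U,V^*\}$,
\[
\Var_{\wb p}(f)\le\wb p(f-pV)^2\le4\Var_p(V)+4H\,pG+98SH^2L/n .
\]
Insert this in the definition of $\Phi$ and in (G4), and use $12\sqrt{H\,pG\,L/n}\le pG/H+36H^2L/n$. For an absolute constant $C$, we obtain
\[
G_h(s)\le\Big(1+\frac2H\Big)pG_{h+1}+C\sqrt{\frac{(1+\Var_p(V_{h+1}))L}n}+\frac{CSH^2L}n .
\]
Unroll this along $\pi_k$. By the law of total variance, the expected sum of $\Var_p(V_{h+1})$ over an episode is at most $H^2$. By the Cauchy--Schwarz inequality, $\varepsilon_k:=\E_{s\sim\mu}G_1(s)\lesssim H\sqrt{L\omega_k}+SH^2L\omega_k$. Then (G3) gives
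\[
\sum_k\varepsilon_k\lesssim\mathcal E:=L\sqrt{SAH^3K}+L^2S^2AH^3 .
\]

\emph{The multiplier.} Let $f_k=V^{\pi_k}(\mu;c)-V^\circ$ and $g_k=V^{\pi_k}(\mu;d)-\alpha$. The policy $\pi_k$ is $\varepsilon_k$-optimal for $\ell$. Comparing it with an optimal policy of the averaged problem gives
\[
f_k+\hat\lambda_kg_k\le(1+\Gamma)\varepsilon_k .
\]
The standard bound for projected gradient ascent gives $\sum_k(\lambda-\lambda_k)\hat g_k\le\Gamma H\sqrt K$ for every $\lambda\in[0,\Gamma]$. For $\lambda\in\{0,\Gamma\}$, Azuma's inequality lets us replace $\hat g_k$ by $g_k$ at a cost of $\Gamma H\sqrt{KL}$, except with probability $\delta/8$. Replacing $\lambda_k$ by $\hat\lambda_k$ costs at most $\Gamma H$. Hence
\[
\sum_k(f_k+\lambda g_k)\lesssim\Gamma\mathcal E\qquad\text{for }\lambda\in\{0,\Gamma\}.
\]
The case $\lambda=0$ bounds $\Reg(K;c)$, since $V^\circ\le V^\star$.

The averaged problem is a linear program over occupancy measures. By duality there is a $\lambda^*\ge0$ such that $V^\pi(\mu;c)+\lambda^*(V^\pi(\mu;d)-\alpha)\ge V^\circ$ for all $\pi$. Taking $\pi=\wb\pi$ shows that $\lambda^*\le\rho$, and taking $\pi=\pi_k$ shows that $f_k\ge-\lambda^*g_k$. The case $\lambda=\Gamma$ therefore gives $(\Gamma-\lambda^*)\sum_kg_k\lesssim\Gamma\mathcal E$. As $\Gamma-\lambda^*\ge1$, this bounds $\Reg(K;d)$.
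\end{proof}

\section{Computation and Large State Spaces}\label{app:sep}

In both constructions $\mu(x)=\mu(y)=1/2$ and $\alpha=1$. At the last step, action $1$ (accept) has $(c,d)=(0,1)$ and action $2$ has $(c,d)=(1,0)$. The only other cost is a constraint cost in $x$ at step $1$. As before, $v$ denotes the acceptance rule of a policy.

\subsection{Proof of Theorem~\ref{thm:np}}

\begin{proof}
We reduce from vertex cover. Take a graph with $N$ vertices and $E\ge1$ edges, and a target size $t<N$. From $x$, the process pays constraint cost $1-t/N$, waits one step, and moves to a uniformly random vertex. From $y$, it moves to a uniformly random edge, where the two actions lead to the two endpoints. Always rejecting is feasible.

Suppose that a cover of size $t$ exists. Accepting exactly its vertices, and steering every edge into it, makes the constraint tight from both initial states. By Lemma~\ref{lem:balance}, $2\,\loss(\pi)\ge[-e_x-e_y]_++[e_x]_+$. So $e_x$ and $-e_y$ are both at most $2\,\loss(\pi)$.

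Now let $\loss(\pi)\le1/(8NE)$. The bound on $e_x$ gives $\sum_zv(z)\le t+1/4$. The bound on $-e_y$ shows that every edge has an endpoint in
\[
\mathcal C=\{z:v(z)\ge1-1/(4N)\}.
\]
Thus $\mathcal C$ is a cover. Moreover $|\mathcal C|\le\sum_zv(z)+|\mathcal C|/(4N)\le t+1/2$, so $|\mathcal C|\le t$.

Simulate the algorithm for a polynomial number $K$ of episodes, chosen so that its expected average loss is at most $1/(32NE)$. Check the set $\mathcal C$ of each $\pi_k$. If a cover of size $t$ exists, Markov's inequality shows that we find one with probability at least $3/4$. Otherwise no check succeeds. Simulating the uniform draws with fair coins changes the success probability negligibly. Hence vertex cover is in RP.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
Let $J=2K$, and draw $\theta$ uniformly from $\{\pm1\}^J$. At step $1$, state $x$ has constraint cost $1/2$ and leads to an outcome drawn from $u$. State $y$ leads to an outcome drawn from $p_\theta$. With $\mathbf e_1,\mathbf e_2$ the standard basis of $\mathbb R^2$, take the features $\phi(x,\cdot)=\mathbf e_1$, $\phi(y,\cdot)=\mathbf e_2$ and $\phi(z,a)=\mathbf e_a$. Costs and transitions at unreachable pairs of a state and a step are defined by linearity.

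Accepting exactly the support of $p_\theta$ makes the constraint tight from both initial states, so Lemma~\ref{lem:balance} applies. For any rule $v$,
\[
e_x-e_y=\frac12-\frac1{2J}\sum_j\theta_j\big(v(j,1)-v(j,-1)\big).
\]
Before any episode, at most $K$ coordinates of $\theta$ have been revealed, and the others have conditional mean zero. Hence $\E[e_x-e_y]\ge1/2-K/(2J)=1/4$ for every $\pi_k$. Lemma~\ref{lem:balance} gives $\E\,\loss(\pi_k)\ge1/16$. Summing over $k$ and fixing a worst $\theta$ completes the proof.
\end{proof}

\end{document}
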